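\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lmat}{\mathbb{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{Randomized Subspace Multi-Sequence Extragradient:\\
Near-Optimal Oracle Complexity and the Number of Sequences It Takes}
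\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For convex minimization, randomized subspace methods can need far fewer directional derivatives than full-gradient methods. The known proofs rest on a descent inequality, which min-max problems and monotone equations lack. For these problems the available bounds scale with \(dL\), the dimension times the Lipschitz constant, as they do without sketching.

We replace \(dL\) by a pointwise bound \(\tau\) on the nuclear norm of the Jacobian. A single-loop method with Gaussian sketches finds a point of residual \(\epsilon\) in \(\tO(\tau R/\epsilon)\) scalar queries, where \(R\) bounds the initial distance to a solution. The method does not know \(\tau\). The bound is free of the dimension, and in high dimension it is optimal among all algorithms up to logarithms. The method stores logarithmically many sequences; with only \(m\) of them it loses a factor \(\kappa^{1/(2m)}\), where \(\kappa=LR/\epsilon\). We prove that this exponent is exact, for every \(m\), among schemes with constant coefficients. Among such schemes, therefore, each additional sequence gives a polynomial improvement, and no fixed number of sequences is optimal.
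\end{abstract}

\section{Introduction}

The subject of this paper is the equation
\begin{equation}\label{eq:problem}
F(z)=0,\qquad z\in\R^d,
\end{equation}
where \(F\) is monotone and \(L\)-Lipschitz. The main example is a smooth convex--concave problem \(\min_{z_1}\max_{z_2}\Phi(z_1,z_2)\), for which \(F=(\nabla_1\Phi,-\nabla_2\Phi)\). Let \(R\) bound the distance from the starting point to a solution. The anchored extragradient method \cite{yoon} reaches \(\norm{F(z)}\le\epsilon\) with \(\cO(LR/\epsilon)\) evaluations of \(F\). If \(F\) is \(\mu\)-strongly monotone, the extragradient method \cite{korpelevich} halves the distance to the solution with \(\cO(L/\mu)\) evaluations. Both rates are optimal, and both methods store a constant number of vectors.

\paragraph{Scalar queries and randomized subspace methods.}
In forward-mode automatic differentiation the unit of cost is one number \(\ip{u}{F(z)}\), so that a full evaluation costs \(d\) units. Randomized subspace methods \cite{kozak} use \(PP^\top F(z)\) with a random \(P\in\R^{d\times r}\), which costs \(r\) units. For \(F=\nabla f\) with smoothness matrix \(\Lmat\), Omiya, Poirion and Takeda \cite{omiya} showed that this can beat the optimal full-gradient method. Their RS-NAG replaces Nesterov's factor \(d\sqrt{\norm{\Lmat}}\) by roughly \(\sqrt{d\tr\Lmat}\). They also observed that the form of the recursion matters. The classical proof breaks down for the two-sequence form of Nesterov's method, and they use three sequences.

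\paragraph{Limitations of existing methods.}
The saving in \cite{omiya} comes from a descent inequality: an isotropic error of variance \(\sigma^2\) raises \(f\) by at most \(\sigma^2\tr\Lmat/2\) on average. A monotone operator has no such potential. In a bilinear game the flow \(\dot z=-F(z)\) is a rotation. Sketching errors accumulate and increase \(\norm{F}\), which in turn increases the error of the next sketch. The general bounds that we know of for \eqref{eq:problem} all keep the factor \(dL\); see Table~\ref{tab:main} and Appendix~\ref{app:related}.

The role of the number of sequences is also unresolved. The obstruction in \cite{omiya} concerns one proof technique, as its authors point out. It does not say what a given number of sequences can achieve, or whether more than three can help.

\begin{table}[t]
\centering
\caption{Scalar queries for \eqref{eq:problem}. The left column is for \(\norm{F(z)}\le\epsilon\), and the right column is for reducing the distance to the solution by a constant factor. Here \(\tau\in[L,dL]\) bounds the nuclear norm of the Jacobian. The lower bounds are over all dimensions.}
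\label{tab:main}
\begin{tabular}{@{}l|cc|l@{}}
\toprule
Method & Monotone & Strongly monotone & \\
\midrule
(Anchored) extragradient & \(\cO(dLR/\epsilon)\) & \(\cO(dL/\mu)\) & \cite{korpelevich,yoon}\\
Random-direction descent--ascent & -- & \(\cO(dL^2/\mu^2)\) & \cite{sadiev}\\
Variance-reduced coordinate extragradient & -- & \(\cO(dL/\mu)\) & \cite{alacaoglu,beznosikov}\\
\midrule
\textbf{RS-MEG}, \(m\) sequences &
\(\tO\big(\frac{\tau R}{\epsilon}(\frac{LR}{\epsilon})^{\frac1{2m}}\big)\) &
\(\tO\big(\frac{\tau}{\mu}(\frac{L}{\mu})^{\frac1{2m}}\big)\) & Thm.~\ref{thm:main},\\
\textbf{RS-MEG}, logarithmically many & \(\tO(\tau R/\epsilon)\) & \(\tO(\tau/\mu)\) & Cor.~\ref{cor:strong}\\
Any algorithm & \(\Omega(\tau R/\epsilon)\) & \(\Omega(\tau/\mu)\) & Prop.~\ref{prop:lower}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our approach.}
We address the two issues together.
\begin{center}
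\emph{How few scalar queries suffice when there is no objective to descend on,\\ and how many sequences must a method store to get there?}
\end{center}
We propose the randomized subspace multi-sequence extragradient method (RS-MEG). It keeps \(m\) running sums of sketched operator values, which forget at geometrically spaced rates. Two tools replace the descent inequality. Monotonicity between the trajectory and its own time shifts controls the residual on each time scale. Gaussian integration by parts bounds the contribution of the noise by the nuclear norm.

\paragraph{Our contributions.}
\begin{itemize}
\item \textbf{Dimension-free oracle complexity.} RS-MEG needs \(\tO(\tau R/\epsilon)\) queries in \(\tO(LR/\epsilon)\) iterations (Theorem~\ref{thm:main}). This saves a factor of up to \(d\), and it is optimal up to logarithms in high dimension. The operator may be nonlinear, and the singular vectors of its Jacobian may vary arbitrarily from point to point.
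\item \textbf{An exact hierarchy in the number of sequences.} Among constant-coefficient schemes with \(m\) stored sequences, the best cost on affine operators is of order \((\tau/\mu)(L/\mu)^{1/(2m)}\) (Theorem~\ref{thm:hierarchy}). The lower bound holds for all choices of coefficients.
\item \textbf{Strongly monotone and composite problems.} The method converges linearly under strong monotonicity. It also allows nonsmooth terms on a block that is not sketched. As an application, it improves the communication bound of RS-NAG for regularized linear models (Appendix~\ref{app:comm}).
\end{itemize}

\paragraph{Notation:}
We write \(\norm{\cdot}\) for the Euclidean and operator norms, \(\norm{\cdot}_F\) for the Frobenius norm, and \(\norm{\cdot}_*\) for the sum of the singular values. A \emph{Gaussian sketch of size \(r\)} is a \(d\times r\) matrix with independent \(\mathcal N(0,1/r)\) entries; we allow \(r>d\). The symbol \(\tO\) hides logarithmic factors, none of which involves \(d\). The letter \(C\) denotes absolute constants.

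\section{Preliminaries}\label{sec:prelim}

\subsection{Oracle complexity}
We allow a second block of variables that is handled exactly. Write \(z=(x,y)\in\R^d\times\R^n\) and \(F=(F_x,F_y)\), and consider
\begin{equation}\label{eq:inclusion}
0\in F(z)+\cB(z),\qquad \cB(x,y)=\{0\}\times\cB_y(y).
\end{equation}
One oracle call returns \(\ip{u}{F_x(z)}\) for a chosen point \(z\) and direction \(u\in\R^d\). The block \(F_y\) and the resolvent of \(\cB_y\) are available exactly, and each is used at most twice per iteration. Accuracy is measured by
\[
\res(z):=\operatorname{dist}\big(0,F(z)+\cB(z)\big).
\]
Problem \eqref{eq:problem} is the case \(n=0\), where all access to \(F\) is through oracle calls. For a min-max problem, a call is one directional derivative of \(\Phi\). This model is stricter than gradient compression: the vector \(F_x(z)\) is never formed, so the sketching error cannot be stored and fed back.

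\subsection{Problem setting and sketches}
\begin{assumption}[Monotonicity]\label{ass:mono}
The map \(F\) is monotone and \(L\)-Lipschitz, \(\cB_y\) is maximal monotone, and \eqref{eq:inclusion} has a solution \(z^\star\) with \(\norm{z^\star}\le R\).
\end{assumption}

\begin{assumption}[Nuclear smoothness]\label{ass:nuc}
For some \(\tau\ge L\), the Jacobian satisfies \(\norm{\nabla F_x(z)}_*\le\tau\) for almost every \(z\).
\end{assumption}

Methods start at the origin. One can always take \(\tau=dL\). If \(F=\nabla f\) with \(f\) convex and \(\Lmat\)-smooth, one can take \(\tau=\tr\Lmat\). Suppose next that \(\Phi\) is an average of terms \(\phi_i(a_i^\top z_1,b_i^\top z_2)\), with unit vectors \(a_i,b_i\) and \(1\)-smooth convex--concave \(\phi_i\). Then \(\tau=2\) works in every dimension.

Algorithm~\ref{alg:sketch} chooses the sketch size from a small pilot sketch. It then adds noise to bring the variance up to a prescribed level \(\sigma^2\). The high-dimensional part of the error thus has a law that does not depend on the iterate. We identify \(u\in\R^d\) with \((u,0)\).

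\begin{algorithm}[t]
\caption{\(\textsc{Sketch}(z,\sigma,t)\)}\label{alg:sketch}
\begin{algorithmic}[1]
\State Draw a Gaussian sketch \(P'\) of size \(t\); \(\nu\gets\sqrt2\,\norm{P'^\top F_x(z)}\)
\State \(r\gets t+\lceil2\nu^2/\sigma^2\rceil\); draw a Gaussian sketch \(P\) of size \(r\); \(a\gets P^\top F_x(z)\)
\State Draw \(u\sim\mathcal N(0,I_d)\); \(G\gets\big(Pa+\max\{0,\sigma^2-\norm a^2/r\}^{1/2}u,\ F_y(z)\big)\)
\State \Return \((G,\nu)\)
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:sketch}
Let \(t\ge4\). Algorithm~\ref{alg:sketch} makes at most \(2t+1+4\norm{F_x(z)}^2/\sigma^2\) oracle calls in expectation. On an extension of the probability space there is a random vector
\begin{equation}\label{eq:noise}
\widetilde G=F(z)+\xi+e,\qquad \xi\sim\mathcal N(0,\sigma^2I_d),\quad \E e=0,\quad \E\norm e^2\le3\sigma^2,
\end{equation}
such that, with probability at least \(1-4\exp(-t/16)\), both \(G=\widetilde G\) and \(\norm{F_x(z)}\le\nu\le2\norm{F_x(z)}\).
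\end{proposition}
Appendix~\ref{app:prelim} contains the proof. The vectors \(\xi\) and \(e\) need not be independent.

\section{RS-MEG for monotone problems}\label{sec:mono}

The method is Algorithm~\ref{alg:meg}, in which \(c_0\in(0,1/2)\) is an absolute constant fixed in the proof. With \(m=1\) and \(\theta=0\), its recursion is the extragradient method. A positive \(\theta_1\) anchors the iterates at the origin, as in \cite{halpern,yoon}. The other sequences serve to damp the sketching noise.

\begin{algorithm}[t]
\caption{RS-MEG}\label{alg:meg}
\begin{algorithmic}[1]
\Require \(L,R,\epsilon>0\), number of sequences \(m\), confidence parameter \(\delta\)
\State \(\eta\gets1/(8L)\), \(\theta\gets c_0\epsilon/(mLR)\), \(\sigma_0\gets m^2LR\)
\State \(\theta_j\gets\theta^{(m+1-j)/m}\) and \(v_0^j\gets0\) for \(j=1,\dots,m\)
\For{\(k=0,1,2,\dots\)}
\State \(\sigma_k\gets\sigma_0(1-\theta)^{k/2}\), \(t_k\gets\lceil16\log(16(k+1)^2/\delta)\rceil\)
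\State \(w_k\gets-\frac\eta m\sum_{j=1}^mv_k^j\), \((G'_k,\nu'_k)\gets\textsc{Sketch}(w_k,\sigma_k,t_k)\)
\State \(z_k\gets(I+\eta\cB)^{-1}(w_k-\eta G'_k)\), \(b_k\gets(w_k-z_k)/\eta-G'_k\)
\State \((G_k,\nu_k)\gets\textsc{Sketch}(z_k,\sigma_k,t_k)\)
\State \textbf{if} \(\nu_k^2+\norm{(G_k+b_k)_y}^2\le\epsilon^2\) \textbf{then return} \(z_k\)
\State \(v_{k+1}^j\gets(1-\theta_j)(v_k^j+G_k+b_k)\) for \(j=1,\dots,m\)
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:mono} and~\ref{ass:nuc} hold. Let \(\kappa:=LR/\epsilon\ge1\), \(1\le m\le1+\log\kappa\) and \(0<\delta\le1/20\). The probability that Algorithm~\ref{alg:meg} returns a point with \(\res(z)>\epsilon\) is at most \(\delta\). With probability at least \(3/4\), it returns a point with \(\res(z)\le\epsilon\) within
\[
N=\cO\Big(m\kappa\log\frac{2\tau R}{\epsilon}\Big)\ \text{iterations, using}\quad
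\#\mathrm{Oracle}=\cO\Big(N\Big(m^3\kappa^{1/(2m)}\frac\tau L+\log\frac1\delta\Big)\Big).
\]
In particular, for \(m=\max\{1,\lceil\log\kappa\rceil\}\) and \(\delta=1/20\),
\[
\#\mathrm{Oracle}=\cO\Big(\frac{\tau R}{\epsilon}\log^5\frac{2\tau R}{\epsilon}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:mono}. Up to logarithms, the number of iterations is that of the optimal full-dimensional method, while the average sketch size is \(\tau/L\) instead of \(d\).

The following informal picture explains the exponent. Consider a direction that rotates by an angle \(\omega\in(\theta_j,\theta_{j+1})\) per iteration. In one revolution it loses a fraction of order \(\theta_j/\omega+\omega/\theta_{j+1}\) of its energy. The damping is weakest at \(\omega=\sqrt{\theta_j\theta_{j+1}}\), where noise builds up by the factor \(\sqrt{\theta_{j+1}/\theta_j}=\theta^{-1/(2m)}\).

\section{RS-MEG for strongly monotone problems}\label{sec:strong}

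Under strong monotonicity a small residual certifies a small distance, so the method can be restarted. Here we use \(\tau\) to cut off unlucky runs.

\begin{corollary}\label{cor:strong}
Let Assumptions~\ref{ass:mono} and~\ref{ass:nuc} hold, and let \(F+\cB\) be \(\mu\)-strongly monotone with \(\mu\le L\). Let \(\epsilon\le R/2\) and \(1\le m\le1+\log(2L/\mu)\). With probability at least \(9/10\), restarted RS-MEG finds \(z\) with \(\norm{z-z^\star}\le\epsilon\) in \(\tO(\frac L\mu\log\frac R\epsilon)\) iterations, using
\[
\#\mathrm{Oracle}=\tO\Big(\frac\tau\mu\Big(\frac L\mu\Big)^{1/(2m)}\log\frac R\epsilon\Big).
\]
The hidden factors are polynomial in \(\log(2\tau/\mu)\) and \(\log\log(4R/\epsilon)\).
\end{corollary}
See Appendix~\ref{app:strong} for the proof. For \(m=\lceil\log(2L/\mu)\rceil\), the factor \((L/\mu)^{1/(2m)}\) is bounded.

\section{Lower bounds: arbitrary algorithms and \(m\)-sequence schemes}\label{sec:lower}

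Both results of this section have \(n=0\) and are proved in Appendix~\ref{app:lower}. The first is a standard dimension argument. It shows that only logarithms can be removed from the last bound of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:lower}
Let \(\epsilon\le LR/3\) and \(32\le D:=\lfloor\tau R/(3\epsilon)\rfloor\le d\). Suppose that a randomized adaptive algorithm finds \(\norm{F(z)}\le\epsilon\) with probability at least \(1/2\) for every \(F\) satisfying Assumptions~\ref{ass:mono} and~\ref{ass:nuc}. Then its budget exceeds \(D/2\) oracle calls.
\end{proposition}

We now ask whether the many sequences are needed.

\begin{definition}[Stationary scheme]
A stationary scheme of type \((m,q)\) and sketch size \(r\) is a recursion
\[
Y_k=\mathsf CS_k+\mathsf DG_k,\qquad
G_{k,i}=P_{k,i}P_{k,i}^\top F(Y_{k,i}),\qquad
S_{k+1}=\mathsf AS_k+\mathsf BG_k .
\]
The rows of \(S_k\in\R^{m\times d}\) are the stored sequences, and \(Y_{k,i},G_{k,i}\) are the rows of \(Y_k,G_k\in\R^{q\times d}\). The real matrices \(\mathsf A,\mathsf B,\mathsf C,\mathsf D\) are constant, \(\mathsf D\) is strictly lower triangular, and \(\mathsf C\) has no zero row. The \(P_{k,i}\) are independent Gaussian sketches of size \(r\).
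\end{definition}

Only stored sequences are counted. Randomized subspace gradient descent has type \((1,1)\). Heavy ball, two-sequence Nesterov and the three-sequence RS-NAG-SC of \cite{omiya} have type \((2,1)\). The recursion of Algorithm~\ref{alg:meg}, with \(\textsc{Sketch}\) replaced by \(PP^\top F\), has type \((m,2)\).

Fix \(\mu\le L\le\tau/4\) and \(d=\lfloor\tau/(2\mu)\rfloor\). Let \(\mathcal A\) be the class of operators \(F(z)=M(z-z^\star)\) on \(\R^d\) with
\[
M+M^\top\succeq2\mu I,\qquad \norm M\le L,\qquad \norm M_*\le\tau .
\]
The coefficients of a scheme may depend on \(\mu,L,\tau\). We say that it has \emph{time constant} \(T\ge1\) if, for every \(F\in\mathcal A\):
\begin{itemize}
\item[(a)] when \(z^\star=0\), we have \(\sup_k \exp(k/T)\,\E\norm{S_k}_F^2<\infty\) from every initial state;
\item[(b)] when \(S_0=0\), we have \(\lim_k\norm{\E F(Y_{k,q})}\le\mu\norm{z^\star}\).
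\end{itemize}
A scheme whose query points converge to \(z^\star\) in mean square satisfies (b) with limit zero. The slack in (b) also admits anchored schemes of accuracy \(\epsilon=\mu R\). The cost of one time constant is \(qrT\) oracle calls.

\begin{theorem}[Exact hierarchy]\label{thm:hierarchy}
\leavevmode
\begin{enumerate}
\item[(i)] For all \(m,q\ge1\) there are \(c,\kappa_0>0\), depending only on \(m\) and \(q\), with the following property. If \(L/\mu\ge\kappa_0\), then every stationary scheme of type \((m,q)\) with time constant \(T\) satisfies
\[
rT\ge c\,\frac\tau\mu\Big(\frac L\mu\Big)^{1/(2m)} .
\]
\item[(ii)] Take the recursion of Algorithm~\ref{alg:meg} with \(\theta=c_0\mu/(mL)\) and plain sketches of a suitable fixed size \(r\). It has a time constant \(T\) with
\[
rT\le Cm^4\,\frac\tau\mu\Big(\frac L\mu\Big)^{1/(2m)} .
\]
\end{enumerate}
\end{theorem}

No tuning of the RS-NAG-SC template therefore comes closer to \(\tau/\mu\) on this class than a factor of order \((L/\mu)^{1/4}\). Taking more sketches per iteration does not improve the exponent \(1/(2m)\), whereas storing one more sequence does.

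\section{Conclusion}

The advantage of random subspaces does not depend on a descent inequality. For monotone equations in high dimension, the scalar oracle complexity is \(\tau R/\epsilon\) up to logarithms. Among stationary schemes, the price of storing only \(m\) sequences has exponent exactly \(1/(2m)\).

Several questions are not settled here. Theorem~\ref{thm:main} does not allow constraints on the sketched block. Proposition~\ref{prop:lower} needs \(d\) to be at least of order \(\tau R/\epsilon\). Theorem~\ref{thm:hierarchy}(i) does not cover time-varying coefficients, reused sketches, or adaptive sketch sizes such as those we use for nonlinear operators. We have not optimized the logarithms or tested the method numerically.

\appendix

\section{Related work}\label{app:related}

\subsection{Scalar oracles}
For minimization, bounds in terms of the Hessian spectrum appear in \cite{yue,omiya,omiya2}. For saddle problems, random-direction and coordinate methods are studied in \cite{sadiev,beznosikov,liu}. Dorn et al.\ \cite{dorn} prove lower bounds for exact function values. The upper bound they list for general smooth saddle problems is linear in the dimension. For bilinear games, variance reduction \cite{carmon} gives bounds governed by \(\sqrt d\,\norm M_F\), in a model that reads whole rows and columns of \(M\). For comparison, \(\norm M_*\le\sqrt d\,\norm M_F\le d\norm M\), and both ratios equal \(\sqrt d\) when \(M\) has rank one.

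\subsection{Methods with several sequences}
Combining buffers with different decay rates is the idea of aggregated momentum \cite{lucas}. The closest earlier work is Yarotsky's corner gradient descent \cite{corner}, which builds on \cite{memory}. It accelerates SGD on convex quadratics by a fractional-power transfer function, and approximates that function with finitely many buffers. Its analysis diagonalizes a fixed symmetric Hessian. Theorem~\ref{thm:main} concerns nonlinear and nonsymmetric operators, and Theorem~\ref{thm:hierarchy} gives the exact loss for each number of buffers. Limits of one momentum buffer under multiplicative noise appear in \cite{kidambi}.

Several of our tools are classical. Time-shifted monotonicity inequalities underlie the Zames--Falb multipliers \cite{zames}, which were brought to optimization in \cite{lessard}. The integration by parts is Stein's \cite{stein}. The link between mean-square stability and the energy of an impulse response goes back to \cite{willems}. Lemma~\ref{lem:rational} is in the spirit of lower bounds for rational approximation of \(|x|\) \cite{newman}.

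\section{Communication in distributed minimization}\label{app:comm}

Let \(f(x)=\frac\mu2\norm x^2+\sum_ih_i(A_ix)\), where worker \(i\) holds \(A_i\) and a convex \(1\)-smooth function \(h_i\). Then \(f\) has smoothness matrix \(\Lmat=\mu I+\sum_iA_i^\top A_i\). Regularized logistic regression has this form. With shared sketches, RS-NAG sends \(\cO(\sqrt{d\tr\Lmat/\mu}\,\log(\Delta_0/\epsilon))\) scalars per worker \cite{omiya}, where \(\Delta_0\) bounds \(f(x_0)-f^\star\).

\begin{corollary}
Suppose the workers share random seeds and can evaluate the proximal maps of their \(h_i\). Let \(\epsilon\le\Delta_0/2\). With probability at least \(9/10\), restarted RS-MEG reaches \(f(x)-f^\star\le\epsilon\) in \(\tO(\sqrt{\norm\Lmat/\mu}\,\log(\Delta_0/\epsilon))\) rounds. In total, each worker sends and receives
\[
\tO\Big(\frac{\tr(\Lmat^{1/2})}{\sqrt\mu}\log\frac{\Delta_0}\epsilon\Big)\quad\text{scalars.}
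\]
\end{corollary}

We have \(\tr(\Lmat^{1/2})\le\sqrt{d\tr\Lmat}\), and the ratio can be of order \(\sqrt d\). The local proximal steps are an additional requirement compared with RS-NAG. For logistic regression they are one-dimensional problems.

\begin{proof}
We use the usual primal--dual form \cite{chambolle}. Stack the \(A_i\) into \(A\), let \(h\) be the separable sum of the \(h_i\), and put \(\bar x=\sqrt\mu\,x\). Set
\[
F(\bar x,y)=\big(\bar x+A^\top y/\sqrt\mu,\ -A\bar x/\sqrt\mu\big),\qquad\cB_y=\partial h^* .
\]
Then \(F\) is monotone and \(2\sqrt{\norm\Lmat/\mu}\)-Lipschitz. The operator \(F+\cB\) is \(1\)-strongly monotone, and its zero gives the minimizer of \(f\). Since \(\nabla F_x\nabla F_x^\top=\Lmat/\mu\), we may take \(\tau=2\tr(\Lmat^{1/2})/\sqrt\mu\).

The point \((\sqrt\mu\,x_0,\nabla h(Ax_0))\) has residual at most \(\norm{\nabla f(x_0)}/\sqrt\mu\). Hence \(R=\sqrt{2\norm\Lmat\Delta_0/\mu}\) bounds its distance to the zero. Also \(f(x)-f^\star\le\frac{\norm\Lmat}{2\mu}\norm{\bar x-\bar x^\star}^2\). Now apply Corollary~\ref{cor:strong} with logarithmic \(m\).

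Each worker stores its own \(y\)-blocks and a copy of the \(x\)-blocks. An oracle call in direction \(u\) needs the scalar \(\ip{A_iu}{y_i}\) from each worker and a broadcast of the sum. The stopping test needs one more such exchange per iteration.
\end{proof}

\section{Missing Proofs for Section~\ref{sec:prelim}}\label{app:prelim}

We use the standard bounds \(\mathbb P(\chi_r^2\le r/2)\le \exp(-r/16)\) and \(\mathbb P(\chi_r^2\ge2r)\le \exp(-r/16)\).

\begin{proof}[Proof of Proposition~\ref{prop:sketch}]
Let \(g=F_x(z)\). The count of calls follows from \(\E\nu^2=2\norm g^2\). If \(g=0\), take \(\xi=\sigma u\) and \(e=0\). Otherwise let \(\hat g=g/\norm g\) and \(\Pi=I_d-\hat g\hat g^\top\). We have \(\nu^2=2\norm g^2Y\) with \(Y\sim\chi_t^2/t\). Given \(P'\), we have \(\norm a^2=\norm g^2Z\) with \(Z\sim\chi_r^2/r\).

Given \(P'\), the matrix \(\Pi P\) is independent of \(a\). Conditionally on \((P',a)\), the vector \(\Pi G_x\) is therefore centered Gaussian with covariance \(\max\{\sigma^2,\norm a^2/r\}\Pi\). Define \(\widetilde G\) by rescaling this component to have covariance \(\sigma^2\Pi\), and leaving the others unchanged. With an independent \(u'\sim\mathcal N(0,1)\), put \(\xi=\Pi\widetilde G_x+\sigma u'\hat g\). Then \(\xi\sim\mathcal N(0,\sigma^2I_d)\), and
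\[
e=\Big(\norm g(Z-1)+\max\{0,\sigma^2-\norm a^2/r\}^{1/2}\ip u{\hat g}-\sigma u'\Big)\hat g .
\]
The three terms are centered and uncorrelated, and the last two have variance at most \(\sigma^2\). Since \(r\ge4\norm g^2Y/\sigma^2\), the first has variance
\[
\E[2\norm g^2/r]\le\frac{\sigma^2}{2}\,\E[1/Y]=\frac{\sigma^2t}{2(t-2)}\le\sigma^2 .
\]
With probability at least \(1-4\exp(-t/16)\), both \(Y\) and \(Z\) lie in \([1/2,2]\). In that case \(\norm g\le\nu\le2\norm g\) and \(\norm a^2/r\le\sigma^2Z/(4Y)\le\sigma^2\), so \(G=\widetilde G\).
\end{proof}

\section{Missing Proofs for Section~\ref{sec:mono}}\label{app:mono}

Let Assumptions~\ref{ass:mono} and~\ref{ass:nuc} hold. Until the proof of Theorem~\ref{thm:main}, the parameters \(m\ge1\), \(\theta\in(0,1/2]\), \(\sigma_0\ge0\) and \(R\ge0\) are arbitrary. We run the recursion without its stopping test. We suppose that each call satisfies \eqref{eq:noise} at level \(\sigma_k\), conditionally on everything before it:
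\begin{equation}\label{eq:model}
G'_k=F(w_k)+\xi'_k+e'_k,\qquad G_k=F(z_k)+\xi_k+e_k .
\end{equation}
The levels are deterministic, so the vectors \(\xi'_0,\xi_0,\xi'_1,\dots\) are independent Gaussians. Put
\[
g_k:=F(z_k)+b_k\in(F+\cB)(z_k).
\]
The \(x\)-block of \(g_k\) is \(F_x(z_k)\). All iterates are square integrable, because \(F\) and the resolvents are Lipschitz.

Set \(\theta_{m+1}=1\), \(\rho_j=1-\theta_j\), \(\beta=1/(1-\theta)\) and \(W_N=\sum_{k<N}\beta^k\). Note that \(\theta_1=\theta\) and \(\beta^k\sigma_k^2=\sigma_0^2\). For random sequences define
\[
\ip ab_N=\sum_{k=0}^{N-1}\beta^k\,\E\ip{a_k}{b_k},\qquad
\norm a_N^2=\ip aa_N,\qquad(\Delta_ha)_k=a_k-a_{k-h}.
\]
Sequences vanish at negative indices unless we say otherwise.

\begin{proposition}[Main estimate]\label{prop:energy}
Let \(\Gamma=m^3\theta^{-1/(2m)}\tau/L\). There is an absolute constant \(C_1\ge1\) such that, for all \(N\ge1\),
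\[
\norm g_N^2+\norm{F_x(w)}_N^2\le C_1\mathcal E_N,\qquad
\mathcal E_N:=(mLR\theta)^2W_N+\frac{m^6L^2R^2}{\theta}+\Gamma\sigma_0^2N .
\]
\end{proposition}

We first prove this bound for an implicit recursion, and then compare the two recursions.

\subsection{Two basic inequalities}

\begin{lemma}\label{lem:stein}
Let \(u\sim\mathcal N(0,I_d)\).
\begin{enumerate}
\item[(i)] If \(Z:\R^d\to\R^{d+n}\) is \(\ell\)-Lipschitz, then \(|\E\ip{F_x(Z(u))}u|\le\tau\ell\).
\item[(ii)] For every \(z\) and \(\sigma\ge0\), \(\E\norm{F(z+\sigma u)-F(z)}^2\le4L\tau\sigma^2\).
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For smooth \(F\), Gaussian integration by parts gives \(\E\tr(\nabla F_x(Z)\nabla Z)\). The trace is at most \(\norm{\nabla F_x}_*\norm{\nabla Z}\) in absolute value. Mollification preserves Assumption~\ref{ass:nuc} and converges uniformly, which gives the general case.

(ii) Define \(Z(u)\) by \(Z+F(Z)/L=z+F(z)/L+\sigma u\). Resolvents are nonexpansive, so \(Z\) is \(\sigma\)-Lipschitz. Let \(p=F(Z)-F(z)\), so that \(Z-z=\sigma u-p/L\). Monotonicity gives \(\norm p^2\le L\sigma\ip pu\), and (i) then gives \(\E\norm p^2\le L\tau\sigma^2\). Finally, \(\norm{F(z+\sigma u)-F(Z)}\le\norm p\).
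\end{proof}

Define the kernel \(\gamma_h=\frac\eta m\sum_{j=1}^m\rho_j^h\) for \(h\ge0\), and write \((\gamma*a)_k=\sum_{i\le k}\gamma_{k-i}a_i\). The kernel is decreasing, with \(\gamma_0=\eta\) and \(\sum_h\gamma_h\le\eta/\theta\). For \(1\le j\le m+1\), let \(V^j[a]\) be the solution of \(V_k=\rho_jV_{k-1}+a_k\). In particular, \(V^{m+1}[a]=a\).

\begin{lemma}\label{lem:positive}
\(\ip a{\gamma*a}_N\ge\frac\eta2\norm a_N^2+\frac\eta{2m}\sum_{j=1}^m\theta_j\norm{V^j[a]}_N^2\).
\end{lemma}

\begin{proof}
For \(V=V^j[a]\) we have \(2\ip{a_k}{V_k}=\norm{a_k}^2+\norm{V_k}^2-\rho_j^2\norm{V_{k-1}}^2\). Sum with weights \(\beta^k\), and use \(1-\beta\rho_j^2\ge\theta_j\). Then use \(\gamma*a=\frac\eta m\sum_{j\le m}V^j[a]\).
\end{proof}

\subsection{The implicit recursion}

Let \(\Xi_k=\eta\xi'_k+\sum_{i<k}\gamma_{k-i}\xi_i\). For \(k\ge0\), define \((z_k^\circ,g_k^\circ)\) by
\begin{equation}\label{eq:ideal}
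z_k^\circ=-(\gamma*g^\circ)_k-\Xi_k,\qquad g_k^\circ\in(F+\cB)(z_k^\circ).
\end{equation}
Since \(\gamma_0=\eta\), each step applies the resolvent of the maximal monotone operator \(\eta(F+\cB)\). The pair is thus well defined, and it depends only on the Gaussians \(\xi_i,\xi_i'\).

\begin{lemma}\label{lem:corr}
For all \(k,i\ge0\), both \(|\E\ip{g_k^\circ}{\xi_i}|\) and \(|\E\ip{g_k^\circ}{\xi'_i}|\) are at most \(\eta\tau\sigma_k^2\).
\end{lemma}

\begin{proof}
Both vanish for \(i>k\), so let \(i\le k\). Put \(U_l^j=g_l^\circ+\sum_{l'<l}\rho_j^{l-l'}(g_{l'}^\circ+\xi_{l'})\). Then
\[
z_l^\circ=-\frac\eta m\sum_{j=1}^mU_l^j-\eta\xi'_l,\qquad
U_l^j-g_l^\circ=\rho_j(U_{l-1}^j+\xi_{l-1}).
\]
Change one of \(\xi_i,\xi_i'\) by a vector \(u\), and let a hat denote the resulting differences.

If \(\xi_i\) is changed, then \(\hat z_i=0\) and \(\hat U_i^j+\hat\xi_i=u\). If \(\xi'_i\) is changed, then \(\hat U_i^j=\hat g_i\) and \(\hat z_i/\eta+\hat g_i=-u\). Monotonicity then gives \(\norm{\hat z_i}^2/\eta^2+\norm{\hat g_i}^2\le\norm u^2\). In both cases \(\norm{\hat z_i}\le\eta\norm u\) and \(\norm{\hat U_i^j+\hat\xi_i}\le\norm u\).

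For \(l>i\), monotonicity gives \(\ip{\hat g_l}{\sum_j\hat U_l^j}\le0\). Hence
\[
\sum_j\norm{\hat U_l^j}^2\le\sum_j\norm{\hat U_l^j-\hat g_l}^2\le\rho_1^2\sum_j\norm{\hat U_{l-1}^j+\hat\xi_{l-1}}^2 .
\]
It follows that \(\norm{\hat z_k}\le\eta\rho_1^{k-i}\norm u\). Condition on the other Gaussians and apply Lemma~\ref{lem:stein}(i). The resulting bound is \(\eta\tau\rho_1^{k-i}\sigma_i^2=\eta\tau\sigma_k^2\).
\end{proof}

\begin{lemma}\label{lem:ideal}
\(\norm{g^\circ}_N^2\le C\mathcal E_N\).
\end{lemma}

\begin{proof}
Write \(X=\norm{g^\circ}_N\), \(V^j=V^j[g^\circ]\) and \(\Sigma^2=\sigma_0^2N\tau/L\).

\smallskip\noindent\textbf{(i) Time shifts.}
For \(k<0\), set \(z_k^\circ=z^\star\) and \(g_k^\circ=0\). This pair lies on the graph of \(F+\cB\). For \(k\ge0\) and \(h\ge1\),
\[
\Delta_hz_k^\circ=-(\gamma*\Delta_hg^\circ)_k-\Delta_h\Xi_k-z^\star\mathbf 1_{\{k<h\}},
\qquad\ip{\Delta_hg_k^\circ}{\Delta_hz_k^\circ}\ge0 .
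\]
Apply Lemma~\ref{lem:positive} to \(\Delta_hg^\circ\), and the Cauchy--Schwarz inequality to the term with \(z^\star\). For \(1\le j\le m+1\), this gives
\begin{equation}\label{eq:shift}
\frac{\eta\theta_j}{2m}\norm{\Delta_hV^j}_N^2\le R\sqrt{W_h}\,X+|\ip{\Delta_hg^\circ}{\Delta_h\Xi}_N| .
\end{equation}

\smallskip\noindent\textbf{(ii) The noise term.}
The vector \(\Delta_h\Xi_k\) is a linear combination of the \(\xi_i,\xi_i'\). Since \(\gamma\) is decreasing, the absolute values of the coefficients sum to at most \(2\sum_{l=0}^h\gamma_l\le4\eta h\). If \(h\le\lceil1/\theta\rceil\), then \(\beta^h\le8\), and Lemma~\ref{lem:corr} gives
\[
\beta^k\,|\E\ip{\Delta_hg_k^\circ}{\Delta_h\Xi_k}|\le4\eta h\cdot\eta\tau\sigma_0^2(1+\beta^h)\le36\eta^2\tau\sigma_0^2h .
\]
With \(\eta=1/(8L)\), inequality \eqref{eq:shift} becomes
\begin{equation}\label{eq:short}
\theta_j\norm{\Delta_hV^j}_N^2\le\Lambda_h^2:=16mLR\sqrt{8h}\,X+9mh\Sigma^2,\qquad h\le\lceil1/\theta\rceil .
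\end{equation}
For \(h=N\), the operator \(\Delta_h\) is the identity on the indices \(0,\dots,N-1\). The coefficients of \(\Xi_k\) sum to at most \(\eta/\theta\). So \eqref{eq:shift} with \(j=1\) gives
\begin{equation}\label{eq:long}
\norm{\theta V^1}_N^2\le16mLR\theta\sqrt{W_N}\,X+m\Sigma^2 .
\end{equation}

\smallskip\noindent\textbf{(iii) Decomposition into time scales.}
We have
\[
g^\circ=\theta V^1+\sum_{j=1}^mD^j,\qquad D^j:=\theta_{j+1}V^{j+1}-\theta_jV^j .
\]
Since \(\theta_jV^j=g^\circ-\rho_j\Delta_1V^j\), we also have \(D^j=\rho_j\Delta_1V^j-\rho_{j+1}\Delta_1V^{j+1}\). Let \(H=\lceil(\theta_j\theta_{j+1})^{-1/2}\rceil\le\lceil1/\theta\rceil\). Average the identity \(D_k^j=\Delta_hD_k^j+D^j_{k-h}\) over \(0\le h<H\). Use the definition of \(D^j\) in the first term, and the second formula, which telescopes, in the other:
\[
D^j=\frac1H\sum_{h=0}^{H-1}\big(\theta_{j+1}\Delta_hV^{j+1}-\theta_j\Delta_hV^j\big)
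+\frac1H\big(\rho_j\Delta_HV^j-\rho_{j+1}\Delta_HV^{j+1}\big).
\]
By \eqref{eq:short} and \(1/H\le\sqrt{\theta_j\theta_{j+1}}\), each of the four terms has norm at most \(\sqrt{\theta_{j+1}}\,\Lambda_H\). Moreover \(\theta_{j+1}H\le2\theta^{-1/(2m)}\) and \(H\le2/\theta\). Therefore
\[
\norm{D^j}_N^2\le16\theta_{j+1}\Lambda_H^2\le C\big(mLR\,\theta^{-1/2}X+m\,\theta^{-1/(2m)}\Sigma^2\big).
\]
Combine this with \eqref{eq:long} and \(X^2\le2\norm{\theta V^1}_N^2+2m\sum_j\norm{D^j}_N^2\) to get
\[
X^2\le CmLR\big(\theta\sqrt{W_N}+m^2\theta^{-1/2}\big)X+C\Gamma\sigma_0^2N .
\]
Solving this quadratic inequality proves the lemma.
\end{proof}

\subsection{The explicit recursion}

\begin{proof}[Proof of Proposition~\ref{prop:energy}]
Keep \(\Sigma\) as above. Since \(\tau\ge L\), we have \(\norm e_N,\norm{e'}_N\le2\Sigma\). Put \(p_k=F(z_k)-F(w_k)\). By \eqref{eq:model} and the definition of \(b_k\),
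\begin{equation}\label{eq:z}
z_k=w_k-\eta\xi'_k-\eta(g_k-p_k+e'_k).
\end{equation}
Hence \(\norm{p_k}\le\norm{F(w_k-\eta\xi_k')-F(w_k)}+\frac18\norm{g_k-p_k+e_k'}\). The vector \(\xi_k'\) is independent of \(w_k\). By Lemma~\ref{lem:stein}(ii), the first term therefore has weighted norm at most \(\Sigma/4\). Rearranging gives
\begin{equation}\label{eq:p}
\norm p_N\le\tfrac17\norm g_N+\Sigma .
\end{equation}

Next, \(w_k=-\sum_{i<k}\gamma_{k-i}(g_i+\xi_i+e_i)\). Let \(a=g-g^\circ+e\). Subtracting \eqref{eq:ideal} from \eqref{eq:z} removes all the Gaussian terms:
\[
z-z^\circ=-\gamma*a+\eta(e+p-e').
\]
By monotonicity, \(\ip{g_k-g_k^\circ}{z_k-z_k^\circ}\ge0\). Both \(z_k\) and \(z_k^\circ\) are determined before the second call of iteration \(k\), so \(\E\ip{e_k}{z_k-z_k^\circ}=0\). Thus \(\ip a{z-z^\circ}_N\ge0\), and Lemma~\ref{lem:positive} gives
\[
\tfrac\eta2\norm a_N^2\le\ip a{\gamma*a}_N\le\eta\norm a_N\norm{e+p-e'}_N .
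\]
By \eqref{eq:p}, \(\norm a_N\le\frac27\norm g_N+10\Sigma\). Hence \(\norm g_N\le\frac75\norm{g^\circ}_N+17\Sigma\). Finally, \(\norm{F_x(w)}_N\le\norm g_N+\norm p_N\) and \(\Sigma^2\le\Gamma\sigma_0^2N\). Lemma~\ref{lem:ideal} now gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix \(c_0=(120C_1)^{-1/2}\). Consider the process that uses \(\widetilde G\) from Proposition~\ref{prop:sketch} in every call and never stops. It satisfies \eqref{eq:model}. The exceptional events of that proposition have total probability at most
\[
\sum_k8\exp(-t_k/16)\le\sum_k\frac{\delta}{2(k+1)^2}\le\delta .
\]
Outside these events, the process agrees with Algorithm~\ref{alg:meg} until the latter stops. Moreover, the tested quantity lies between \(\norm{g_k}^2\) and \(4\norm{g_k}^2\). Since \(\res(z_k)\le\norm{g_k}\), the first claim follows.

Let \(N\) be the least positive integer with \(c_0^2\epsilon^2W_N\ge\Gamma\sigma_0^2N\). For \(l\le1/\theta\) we have \(W_l\le4l\), while \(4c_0^2\epsilon^2<\sigma_0^2\). So \(N>1/\theta\), and therefore \(m^6L^2R^2/\theta\le\Gamma\sigma_0^2N\). Minimality and \(W_N\le3W_{N-1}\) give \(c_0^2\epsilon^2W_N\le3\Gamma\sigma_0^2N\). Since \(mLR\theta=c_0\epsilon\), we obtain
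\begin{equation}\label{eq:two}
\mathcal E_N\le3c_0^2\epsilon^2W_N,\qquad\mathcal E_N\le5\Gamma\sigma_0^2N .
\end{equation}
The AM--GM inequality gives \(W_l/l\ge\beta^{(l-1)/2}\), so
\[
N\le2+\frac2\theta\log\frac{\Gamma\sigma_0^2}{c_0^2\epsilon^2}=\cO\Big(m\kappa\log\frac{2\tau R}\epsilon\Big).
\]

By Proposition~\ref{prop:energy} and the first bound in \eqref{eq:two}, \(\E\min_{k<N}\norm{g_k}^2\le\epsilon^2/40\). With probability at least \(9/10\), some \(k<N\) therefore has \(\norm{g_k}\le\epsilon/2\). Outside the exceptional events, the test is then passed.

By Propositions~\ref{prop:sketch} and~\ref{prop:energy} and the second bound in \eqref{eq:two}, the expected number of calls in \(N\) iterations is at most
\[
\sum_{k<N}(4t_k+2)+\frac4{\sigma_0^2}\big(\norm g_N^2+\norm{F_x(w)}_N^2\big)
=\cO\big(N(\Gamma+\log(N/\delta))\big).
\]
With probability at least \(9/10\), the actual number is at most ten times this. All the required events hold together with probability at least \(4/5-\delta\ge3/4\).

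It remains to simplify the bound. From \(\Gamma\ge\frac\tau{2L}\log\frac1\theta\) and \(\tau R/\epsilon\le\tau/(L\theta)\) we get \(\log N=\cO(\Gamma)\). Also \(\Gamma=\cO(m^3\kappa^{1/(2m)}\tau/L)\).
\end{proof}

\section{Missing Proofs for Section~\ref{sec:strong}}\label{app:strong}

\begin{proof}[Proof of Corollary~\ref{cor:strong}]
Strong monotonicity gives \(\norm{z-z^\star}\le\res(z)/\mu\). Let \(K=\lceil\log_2(R/\epsilon)\rceil\) and \(\delta=1/(800K)\). An attempt translates the current point to the origin and runs Algorithm~\ref{alg:meg} with the current radius \(R'\) and accuracy \(\mu R'/2\). Thus \(\kappa=2L/\mu\). The attempt is abandoned if it exceeds the bounds of Theorem~\ref{thm:main}. If it returns a point, we move there and halve \(R'\).

Allow \(40K\) attempts. The probability that one of them returns an incorrect point is at most \(1/20\). Until that happens, each attempt succeeds with conditional probability at least \(3/4\). The expected number of attempts until \(K\) successes or an incorrect return is thus at most \(4K/3\). By Markov's inequality, this number exceeds \(40K\) with probability at most \(1/30\). Summing the costs of the attempts proves the claim.
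\end{proof}

\section{Missing Proofs for Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let \(\Pi\) project onto the first \(D\) coordinates. Draw \(z^\star\sim\mathcal N(0,\frac{R^2}{2D}\Pi)\), and set \(F(z)=\frac{3\epsilon}R(\Pi z-z^\star)\). Both assumptions hold unless \(\norm{z^\star}>R\), which has probability at most \(\exp(-D/16)\).

Fix the random seed of the algorithm. Each call reveals one linear functional of \(z^\star\). After at most \(D/2\) adaptive calls, the conditional law of \(z^\star\) is Gaussian, with variance \(R^2/(2D)\) in each direction of a subspace of dimension at least \(D/2\). Success requires \(\norm{\Pi z-z^\star}\le R/3\). Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. The success probability is therefore at most
\[
\mathbb P\big(\chi^2_{\lceil D/2\rceil}\le2D/9\big)\le \exp(-D/32).
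\]
For \(D\ge32\), this is less than \((1-\exp(-D/16))/2\), a contradiction.
\end{proof}

Theorem~\ref{thm:hierarchy}(i) rests on the following fact about rational functions.

\begin{lemma}\label{lem:rational}
Let \(\phi\) be a real rational function of degree at most \(m\) that is analytic, with \(\re\phi>0\), on \(\{\re s>0\}\). Let \(a>0\), and suppose that
\begin{equation}\label{eq:margin}
(\re\phi(s))^2\ge a\,\re s\;|\phi(s)|^3
\quad\text{whenever }\re s>0,\ |s|\le1,\ |\phi(s)|\ge2\phi(1).
\end{equation}
For \(s_0\in(0,1)\), put \(Q=1/(as_0\phi(s_0))\). Then \(\phi(s_0)/\phi(1)\le C_m\max\{1,Q\}^{2m}\), where \(C_m\) depends only on \(m\).
\end{lemma}

\begin{proof}
On \((0,\infty)\), the function \(\phi\) is positive, and the Schwarz--Pick lemma gives \(|\phi'(s)|\le\phi(s)/s\). So \(s\phi(s)\) is nondecreasing. We may assume \(\phi(s_0)>4\phi(1)\). Let \(s_1\in(s_0,1)\) be the first point with \(\phi(s_1)=4\phi(1)\).

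The moduli of the zeros and poles cut \([s_0,s_1]\) into at most \(2m+1\) intervals \([u,v]\). We bound the \emph{drop} \(\phi(u)/\phi(v)\) on each of them; it is always at most \(v/u\). Let \(w_0=100m\), and call an interval \emph{long} if \(v/u\ge w_0^2\). The other intervals have drop at most \(w_0^2\).

For a long interval, factoring \(\phi\) gives
\[
\phi(s)=bs^\iota(1+\varepsilon(s)),\qquad
|\varepsilon(s)|\le3m/w\quad\text{if }uw\le|s|\le v/w\text{ and }w\ge w_0 .
\]
Here \(b\) is real, and \(\iota\) is the number of zeros minus the number of poles of modulus at most \(u\). Positivity of \(\re\phi\) on the half-circle \(|s|=\sqrt{uv}\) forces \(b>0\) and \(|\iota|\le1\).

If \(\iota\ge0\), then \(\phi(uw_0)\le2\phi(v/w_0)\), so the drop is at most \(2w_0^2\).

If \(\iota=-1\), put \(w=\sqrt{v/u}\) and \(t=\sqrt{uv}\). Choose \(s\) with \(|s|=t\) and \(\re s=t/w\). The expansion gives
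\[
\re\phi(s)\le\frac{5m}{w}|\phi(s)|,\qquad|\phi(s)|\ge\frac{\phi(t)}2\ge2\phi(1).
\]
Then \eqref{eq:margin} gives \(w\le50m^2/(at\phi(t))\le50m^2Q\). The drop is thus at most \((50m^2Q)^2\).

At most \(m\) intervals have \(\iota=-1\). Indeed, a pole must precede the first of them. Between two of them there is at least one zero or pole, and the net count is zero, so there is a further pole. Multiplying the drops proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}(i)]
Assume \(L\ge2\mu\). Call \(\alpha\in\mathbb C\) \emph{admissible} if \(\re\alpha\ge0\) and \(|\alpha|\le L/2\). Put \(\lambda=\mu+\alpha\) and \(\varrho=\exp(-1/(4T))\).

\smallskip\noindent\textbf{Step 1: Test operators.}
Let \(p=\lfloor\tau/(4|\lambda|)\rfloor\). Then \(p\ge\tau/(8|\lambda|)\) and \(2p\le d\). Let \(M\) act as multiplication by \(\lambda\) on \(p\) copies of \(\R^2\cong\mathbb C\), and as \(\mu I\) on the remaining coordinates. This gives an operator in \(\mathcal A\).

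On one copy of \(\mathbb C\), write \(G_k=\mu Y_k+U_k\) and regard \(U_k\) as an input. The scheme becomes
\[
S_{k+1}=\widetilde{\mathsf A}S_k+\widetilde{\mathsf B}U_k,\qquad
Y_k=\widetilde{\mathsf C}S_k+\widetilde{\mathsf D}U_k .
\]
These matrices are real and do not depend on \(\alpha\). The matrix \(\widetilde{\mathsf D}=(I-\mu\mathsf D)^{-1}\mathsf D\) is strictly lower triangular. Define
\[
K(\zeta)=-\widetilde{\mathsf D}-\widetilde{\mathsf C}(\zeta I-\widetilde{\mathsf A})^{-1}\widetilde{\mathsf B}.
\]
For \(z^\star=0\), the means satisfy \(\E U_k=\alpha\E Y_k\). Let \(\mathsf A_\alpha\) be the resulting transition matrix, so that \(\mathsf A_0=\widetilde{\mathsf A}\). By (a) and Jensen's inequality, its spectral radius is less than \(\varrho\). Schur complements give
\[
\det(\zeta I-\mathsf A_\alpha)=\det(\zeta I-\mathsf A_0)\det(I+\alpha K(\zeta)).
\]
So, for \(|\zeta|>\varrho\), the function \(K\) is analytic and \(I+\alpha K(\zeta)\) is invertible for all admissible \(\alpha\). Consequently,
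\begin{equation}\label{eq:sign}
\text{every eigenvalue \(\ell\) of \(K(\zeta)\) with \(|\ell|\ge2/L\) has \(\re\ell>0\),}
\end{equation}
since otherwise \(-1/\ell\) would be admissible.

\smallskip\noindent\textbf{Step 2: The sketching noise.}
Keep \(z^\star=0\). The errors \(G_{k,j}-F(Y_{k,j})\) are martingale differences. Their conditional covariance is \((\norm g^2I+gg^\top)/r\succeq\norm g^2I/r\), where \(g=F(Y_{k,j})\). On each copy of \(\mathbb C\), the transfer function from the errors to the operator values is
\[
H(\zeta)=\sum_{h\ge0}H_h\zeta^{-h}=-\lambda K(\zeta)(I+\alpha K(\zeta))^{-1}.
\]
Let \(u_{k,i}=\E\norm{F(Y_{k,i})}^2\). Orthogonality of martingale differences gives
\[
u_{k,i}\ge\frac{2p}r\sum_{h=0}^k\sum_{j=1}^q|(H_h)_{ij}|^2u_{k-h,j}.
\]
By (a), the sums \(\bar u_i=\sum_k\varrho^{-2k}u_{k,i}\) are finite. With \(\mathcal G_{ij}=\sum_h\varrho^{-2h}|(H_h)_{ij}|^2\), they satisfy
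\begin{equation}\label{eq:gain}
\sum_j\mathcal G_{ij}\bar u_j\le\frac r{2p}\,\bar u_i .
\end{equation}
Each row of \((I-\lambda\mathsf D)^{-1}\mathsf C\) is a polynomial in \(\lambda\) that is nonzero at \(\lambda=0\). For all but finitely many \(\alpha\), a generic initial state therefore makes every \(\bar u_i\) positive.

Substitute \(\zeta=\varrho(1+s)/(1-s)\). This maps \(\{\re s>0\}\) onto \(\{|\zeta|>\varrho\}\cup\{\infty\}\). For \(|s|\le1\), the Cauchy--Schwarz inequality gives
\[
|H_{ij}(\zeta)|^2\le\mathcal G_{ij}\frac{|1+s|^2}{4\re s}\le\frac{\mathcal G_{ij}}{\re s}.
\]
The matrix with entries \(H_{ij}(\zeta)\sqrt{\bar u_j/\bar u_i}\) is similar to \(H(\zeta)\). By \eqref{eq:gain}, its squared Frobenius norm is at most \(qr/(2p\re s)\). This bounds the squared modulus of each eigenvalue \(-\lambda\ell/(1+\alpha\ell)\) of \(H(\zeta)\). Hence, for each eigenvalue \(\ell\) of \(K(\zeta)\),
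\[
\tau\,\re s\;|\lambda|\,|\ell|^2\le4qr\,|1+\alpha\ell|^2 .
\]
By continuity this holds for all admissible \(\alpha\). If \(|\ell|\ge2/L\), then \(\alpha=1/\bar\ell\) is admissible by \eqref{eq:sign}. For this choice, \(|\lambda|\ge1/|\ell|\) and \(|1+\alpha\ell|=2\re\ell/|\ell|\). Therefore
\begin{equation}\label{eq:eig}
(\re\ell)^2\ge\frac\tau{16qr}\,\re s\;|\ell|^3 .
\end{equation}

\smallskip\noindent\textbf{Step 3: Passing to the trace.}
Let \(\phi(s)=\tr K(\zeta)+4q/L\). This is a real rational function of degree at most \(m\). Since \(\tr\widetilde{\mathsf D}=0\), we have \(\phi(1)=4q/L\). By \eqref{eq:sign},
\[
\re\phi(s)\ge\frac{2q}L+\sum_{|\ell|\ge2/L}\re\ell>0 .
\]
If \(|\phi(s)|\ge2\phi(1)\), then some eigenvalue has \(|\ell|\ge|\phi(s)|/(2q)\ge2/L\). So \eqref{eq:eig} implies \eqref{eq:margin} with \(a=\tau/(128q^4r)\).

\smallskip\noindent\textbf{Step 4: Using the accuracy requirement.}
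The point \(\zeta=1\) corresponds to \(s_0=\tanh(1/(8T))\ge1/(9T)\). We claim that there is \(c_q>0\), depending only on \(q\), such that
\begin{equation}\label{eq:dc}
\mu\,\phi(s_0)\ge c_q\qquad\text{whenever }L/\mu\ge1/c_q .
\end{equation}
Take \(z^\star=1\) in one copy of \(\mathbb C\). The limits of the means satisfy \(Y=-K(1)(\alpha Y-\lambda\mathbf 1)\). Hence (b) says that
\[
\Psi(\alpha):=(\mu+\alpha)\Big[(I+\alpha K(1))^{-1}(I-\mu K(1))\mathbf 1\Big]_q
\]
satisfies \(|\Psi(\alpha)|\le\mu\) for admissible \(\alpha\). Also \(\Psi'(-\mu)=1\), unless \(1/\mu\) is an eigenvalue of \(K(1)\).

Suppose that no such \(c_q\) exists. After scaling to \(\mu=1\), there is a sequence of schemes with \(L\to\infty\) and \(\phi(s_0)\to0\). Every eigenvalue of \(K(1)\) has \(\re\ell\ge-2/L\), and the trace tends to zero. So all these real parts tend to zero. In particular, \(\Psi'(-1)=1\) eventually.

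Write \(\Psi=\pi_1/\pi_2\), where \(\pi_2\) is \(\det(I+\alpha K(1))\) scaled to have a coefficient vector of norm one. Both polynomials have degree at most \(q\), and \(|\pi_1|\le|\pi_2|\) on the admissible half-disc. Along a subsequence they converge to polynomials \(\pi_1^\infty\) and \(\pi_2^\infty\ne0\). The roots of \(\pi_2\) are the numbers \(-1/\ell\), and \(\re(1/\ell)=|1/\ell|^2\re\ell\). By Hurwitz's theorem, all roots of \(\pi_2^\infty\) lie on the imaginary axis.

The quotient \(\pi_1^\infty/\pi_2^\infty\) is bounded on the open right half-plane. It thus has no pole on the imaginary axis or at infinity, and so it is constant. But \(\Psi\) converges to it uniformly near \(-1\), where \(\Psi'=1\). This contradiction proves \eqref{eq:dc}.

\smallskip\noindent\textbf{Step 5: Conclusion.}
By \eqref{eq:dc},
\[
\frac{\phi(s_0)}{\phi(1)}\ge\frac{c_q}{4q}\cdot\frac L\mu,\qquad
Q=\frac1{as_0\phi(s_0)}\le\frac{1152q^4}{c_q}\cdot\frac{\mu rT}\tau .
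\]
If \(L/\mu\) is large in terms of \(m\) and \(q\), Lemma~\ref{lem:rational} forces \(Q>1\). It then gives \(Q\ge c'(L/\mu)^{1/(2m)}\), with \(c'\) depending only on \(m\) and \(q\). This is the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}(ii)]
Take \(T=1/\theta\) and \(r=\lceil4C_1\Gamma\rceil\). Then \(rT\) has the stated size, and it remains to check (a) and (b).

Consider first the noiseless recursion with \(z^\star=0\). Here \(z=w-\eta Mw\) and \(g=Mz\). Monotonicity and \(\norm{g-Mw}\le\norm{Mw}\) give
\[
\ip gw\ge\eta\ip g{Mw}\ge\frac\eta2\norm g^2 .
\]
Since \(\sum_jv^j=-mw/\eta\), this implies \(\sum_j\norm{v^j+g}^2\le\sum_j\norm{v^j}^2\). So the noiseless iteration contracts the state by the factor \(1-\theta\).

For general \(z^\star\), the means follow the noiseless recursion, so \(\E F(z_k)\) has a limit \(g_\infty\). Apply Proposition~\ref{prop:energy} with \(\sigma_0=0\) and \(R=\norm{z^\star}\). Divide by \(W_N\) and let \(N\to\infty\). This gives \(\norm{g_\infty}^2\le C_1c_0^2\mu^2\norm{z^\star}^2\), which proves (b).

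Now let \(z^\star=0\). Four linear maps take the two errors of iteration \(k-h\) to \(F(w_k)\) and \(F(z_k)\). Let \(E_h\) be the sum of their squared Frobenius norms. Proposition~\ref{prop:energy} with \(R=0\), \(\sigma_0=1\) and \(e=e'=0\) gives \(\sum_{h<N}(N-h)\beta^hE_h\le C_1\Gamma N\). Letting \(N\to\infty\), we get \(\sum_h\beta^hE_h\le C_1\Gamma\).

A plain sketch of a vector \(g\) has error covariance at most \(2\norm g^2I/r\). From any initial state, \(u_k=\E[\norm{F(w_k)}^2+\norm{F(z_k)}^2]\) therefore satisfies
\[
u_k\le u_k^0+\frac2r\sum_{h=0}^kE_hu_{k-h},
\]
where the noiseless value \(u_k^0\) is \(\cO((1-\theta)^{2k})\). Sum over \(k<N\) with weights \(\beta^k\), and use \(2C_1\Gamma/r\le1/2\). This gives \(\sum_k\beta^ku_k\le2\sum_k\beta^ku_k^0<\infty\). Finally, by the contraction above, there is a constant \(C'\) independent of \(k\) such that
\[
\E\norm{S_{k+1}}_F^2\le(1-\theta)^2\,\E\norm{S_k}_F^2+C'u_k .
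\]
Hence \(\sup_k\beta^k\,\E\norm{S_k}_F^2<\infty\). Since \(\beta\ge\exp(1/T)\), this proves (a).
\end{proof}

\end{document}
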